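# Accelerated Stochastic Mirror Descent with the Minimax Cost of Gaussian Noise for Every Mirror Map

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of Gaussian gradient noise in minimizing a function that is strongly convex relative to a known function $h$. Here $h$ is any closed convex function with a finite conjugate, and the noise covariance is bounded by a known matrix $\Sigma\succ0$. Let $w$ and $r$ be the largest Gaussian width and the largest diameter, both measured by $\Sigma$, of a Bregman ball of radius $\varepsilon$. In continuous time, the minimax time to reach accuracy $\varepsilon$ with failure probability $\delta\le1/16$ is $(w^2+r^2\log(1/\delta))/\varepsilon^2$, up to universal constants. It is attained by the accelerated mirror descent SDE of Xu, Wang & Gu (2018), run with a regularized mirror map. In discrete time, for smooth or Lipschitz losses and sub-Gaussian noise, a single-loop method attains the same noise term plus accelerated deterministic terms. A restarted version adapts to the solution. For Euclidean strong convexity on any closed convex set, its noise term is locally minimax at every point. All results concern oracle complexity.

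## 1. Introduction

Consider the problem

$$\min_{x\in\mathcal X} f(x)=\varphi(x)+h(x),\tag{1.1}$$

where $h$ is a known closed convex function with domain $\mathcal X\subseteq\mathbb R^d$, and $\varphi$ is an unknown convex function accessed through noisy gradients. A function that is $\mu$-strongly convex relative to a distance generating function has this form, once $\mu$ and the constraint are absorbed into $h$.

Xu, Wang & Gu (2018) modeled accelerated stochastic mirror descent (ASMD) for this problem by the stochastic differential equation (SDE)

$$\begin{aligned}\mathrm dX_t&=\dot\beta_t\big(\nabla h^*(Y_t)-X_t\big)\mathrm dt,\\ \mathrm dY_t&=-\dot\beta_t\big(Y_t\,\mathrm dt+\nabla\varphi(X_t)\,\mathrm dt+\sigma(X_t,t)\,\mathrm dB_t\big).\end{aligned}\tag{1.2}$$

When $\sigma\sigma^\top\preceq\Sigma$, their analysis reaches expected error $\varepsilon$ in time of order $\sup_y\operatorname{tr}(\Sigma\nabla^2h^*(y))/\varepsilon$, apart from the initial condition. Their discrete-time bounds, like those of Ghadimi & Lan (2012), replace this trace by the noise variance in a fixed norm divided by a strong convexity constant. Their explicit methods also need $h$ to be smooth.

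Neither quantity is the true cost of noise. For the penalty $h(x)=\lambda\|x\|_2$ on the unit ball, the trace is infinite, and the bound from every norm can be too large by a factor of order $d$ (Section 6). So what is the true cost for a given $h$? Can the dynamics (1.2) attain it, and does it survive an accelerated discretization?

The answer is expressed through the Bregman balls

$$S(y,\varepsilon)=\{x:\ h(x)+h^*(y)-\langle x,y\rangle\le\varepsilon\}.$$

Let $w(\varepsilon)$ and $r(\varepsilon)$ be the suprema over $y$ of the Gaussian width and the diameter of $\Sigma^{1/2}S(y,\varepsilon)$. Define

$$\mathcal T(\varepsilon,\delta)=\frac{w(\varepsilon)^2+r(\varepsilon)^2\log(1/\delta)}{\varepsilon^2}.\tag{1.3}$$

**Our Contributions:** Throughout, $h^*$ is finite and $\Sigma\succ0$ is known.

- In continuous time, the minimax time is $\Theta(\mathcal T(\varepsilon,\delta))$ for every $h$, $\Sigma$, $\varepsilon$ and $\delta\le1/16$ (Corollary 4.3). We assume locally Lipschitz coefficients so that the SDE is well posed, but no smoothness constant enters the bound. Linear $\varphi$ is already the hardest case.
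- Whenever $w(\varepsilon)<\infty$, the function $h$ is uniformly $O(\varepsilon)$-close to one whose dual Hessian, measured by $\Sigma$, has trace $O(w(\varepsilon)^2/\varepsilon)$ and norm $O(r(\varepsilon)^2/\varepsilon)$ (Theorem 3.3). This mirror map makes (1.2) optimal.
- For smooth or Lipschitz $\varphi$ and sub-Gaussian noise, a single-loop method needs $O(\mathcal T(\varepsilon,\delta))$ gradients plus accelerated deterministic terms (Theorem 5.1). It does not require $h$ to be smooth.
- Under the same assumptions, a restarted method pays only for Bregman balls that contain the solution (Theorem 5.4). For Euclidean strong convexity on any closed convex set, its noise term is locally minimax at all points simultaneously (Corollary 5.5).

We do not claim that the deterministic terms are optimal for each individual $h$, or that the regularized mirror map is cheap to evaluate.

Section 2 discusses earlier work. Section 3 constructs the dynamics and Section 4 proves their optimality. Section 5 gives the algorithms, Section 6 works out examples, and Section 7 concludes.

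**Notation** We write $|\cdot|$ for the standard Euclidean norm, $\|\cdot\|$ for a general norm and $\|\cdot\|_*$ for its dual. The vector $\zeta$ is standard Gaussian, and $\iota_K$ is the convex indicator of $K$. We fix a minimizer $x^*$ of $f$ and set $f^*=f(x^*)$ and $\ell=\log(1/\delta)$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

## 2. Related Work

SDE models of stochastic mirror descent were developed by Raginsky & Bouvrie (2012), Krichene & Bartlett (2017) and Mertikopoulos & Staudigl (2018). We take the dynamics and the form of the Lyapunov function from Xu et al. (2018). In discrete time, Ghadimi & Lan (2012; 2013) obtained accelerated strongly convex rates, and d'Aspremont et al. (2024) treated uniformly convex regularizers. These bounds summarize $h$ by a modulus of convexity in one norm.

Matching lower bounds are known for particular families of geometries (Nemirovski & Yudin, 1983; Agarwal et al., 2012; Cheng et al., 2019). Srebro et al. (2011) showed that mirror descent is nearly universal for adversarial online learning. Marsden et al. (2025) and Zhang et al. (2026) exploit directional noise bounds in Euclidean settings, the latter under heavy tails.

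Gaussian widths also govern constrained least squares (Chatterjee, 2014) and uniform mean estimation (Bartl & Mendelson, 2025), where there is no unknown nonlinear loss to explore. Duchi & Ruan (2021) and Jiang & Pananjady (2026) study local optimality through the Hessian at the solution. Our local bound is non-asymptotic and needs no regularity of the Hessian or of the constraint set. To our knowledge, no earlier work characterizes the noise term for every $h$.

Several of our tools are borrowed:

- Gaussian smoothing of a dual potential is the mechanism behind follow-the-perturbed-leader (Abernethy et al., 2014).
- Lemma 3.2 is an envelope construction in the spirit of Lasry & Lions (1986).
- Algorithm 1 has the form of accelerated dual averaging (Nesterov, 2005; Tseng, 2008), with a two-phase schedule similar to that of Stich (2019).
- Time-varying exponential moments appear in Liu et al. (2023), and shrinking domains in Ghadimi & Lan (2013).
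- We pass from Gaussian to sub-Gaussian noise by a theorem of van Handel (2025).

## 3. Continuous-time Dynamics with a Regularized Mirror Map

### 3.1. Preliminaries

Let $h$ be proper, closed and convex, and let $\mathcal X=\operatorname{dom}h$ contain at least two points. We assume that $H=h^*$ is finite on $\mathbb R^d$. Equivalently, $h$ grows superlinearly. This holds if $\mathcal X$ is bounded or $h$ is strongly convex.

**Definition 3.1.** Let $D(x,y)=h(x)+H(y)-\langle x,y\rangle\ge0$, so that $S(y,\varepsilon)=\{x:D(x,y)\le\varepsilon\}$. For a compact set $S$, put

$$w(S)=\mathbb E\max_{x\in S}\langle\Sigma^{1/2}\zeta,x\rangle,\qquad r(S)=\max_{x,x'\in S}|\Sigma^{1/2}(x-x')|,$$

$$\mathcal T(S;\varepsilon,\delta)=\frac{w(S)^2+r(S)^2\log(1/\delta)}{\varepsilon^2}.$$

If $y=\nabla h(x')$, then $D(x,y)$ is the usual Bregman divergence $D_h(x,x')$. Each ball is compact and convex. Fix a selection $x_y\in\partial H(y)$, so that $D(x_y,y)=0$. Convexity of $D(\cdot,y)$ gives

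$$S(y,\lambda\varepsilon)-x_y\subseteq\lambda\big(S(y,\varepsilon)-x_y\big),\qquad\lambda\ge1.\tag{3.1}$$

In particular, every ball has positive diameter. Restricting the maximum in $w(S)$ to two points gives $r(S)^2\le2\pi w(S)^2$. Since balls grow with their radius, $\mathcal T(\varepsilon/\lambda,\delta)\le\lambda^2\mathcal T(\varepsilon,\delta)$ for $\lambda\ge1$. We will also use the identity

$$F_y(v):=H(y+v)-H(y)-\langle x_y,v\rangle=\max_x\big\{\langle v,x-x_y\rangle-D(x,y)\big\},\tag{3.2}$$

in which the maximum is attained at $x_{y+v}$.

Three standard facts recur.

- **(F1)** A closed convex function is $m$-strongly convex in a norm exactly when its conjugate is $1/m$-smooth in the dual norm.
- **(F2)** If $\Phi\ge0$ on $\mathbb R^d$ has a $b$-Lipschitz gradient, then $|\nabla\Phi|^2\le2b\Phi$.
- **(F3)** A $b$-Lipschitz function of $\zeta$ has variance at most $b^2$. Hence its mean is within $b$ of any median.

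The change of variables $(x,y)\mapsto(\Sigma^{1/2}x,\Sigma^{-1/2}y)$ preserves the problem. In all proofs up to the end of Section 5.1 we therefore take $\Sigma=I$.

### 3.2. The Regularized Mirror Map

Call $h_0$ *$\varepsilon$-close* to $h$ if it is closed and convex and $h-\varepsilon\le h_0\le h+\varepsilon$. The two functions then have the same domain, and their conjugates are also $\varepsilon$-close.

We first show that a uniform bound on the diameters of the balls forces approximate strong convexity.

**Lemma 3.2.** Suppose every $S(y,\varepsilon)$ has diameter at most $R$ in an inner product norm. Then there is a closed function $h_1$ that is $\varepsilon/(2R^2)$-strongly convex in this norm and satisfies $h-\varepsilon/2\le h_1\le h$.

*Proof.* After a linear change of variables, the norm is $|\cdot|$. Let $|v|<\varepsilon/R$. If $D(x,y)=\lambda\varepsilon$ with $\lambda>1$, then $|x-x_y|\le\lambda R$ by (3.1), so the objective in (3.2) is negative at $x$. The maximum is nonnegative. Thus $x_{y+v}\in S(y,\varepsilon)$ and $|x_{y+v}-x_y|\le R$.

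Splitting an arbitrary $v$ into $\lfloor R|v|/\varepsilon\rfloor+1$ equal steps gives $|x_{y+v}-x_y|\le R+R^2|v|/\varepsilon$. Integrating along the segment,

$$F_y(v)\le R|v|+\frac{R^2|v|^2}{2\varepsilon}\le\frac\varepsilon2+\frac{R^2|v|^2}{\varepsilon}.$$

Insert this bound in $h(x)=\sup_v\{\langle x,y+v\rangle-H(y+v)\}$ to get

$$h(x)\ge\langle x,y\rangle-H(y)-\frac\varepsilon2+\frac{\varepsilon}{4R^2}|x-x_y|^2.$$

Let $h_1(x)$ be the supremum of the right side over $y$. It is closed, has the stated strong convexity, and is at most $h$. Dropping the quadratic term shows that $h_1\ge h-\varepsilon/2$. □

**Theorem 3.3.** Suppose $w=w(\varepsilon)<\infty$, and write $r=r(\varepsilon)$. There is a function $\tilde h$, $9\varepsilon$-close to $h$, whose conjugate $\tilde H$ is infinitely differentiable and satisfies, for all $y$,

$$\operatorname{tr}\big(\Sigma\nabla^2\tilde H(y)\big)\le V:=\frac{100w^2}{\varepsilon},\qquad\Sigma^{1/2}\nabla^2\tilde H(y)\Sigma^{1/2}\preceq\Lambda I,\quad\Lambda:=\frac{4r^2}{\varepsilon}.\tag{3.3}$$

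If some function $h_0$ that is $\varepsilon$-close to $h$ is $m$-strongly convex in a norm $\|\cdot\|$, then $\tilde h$ can also be chosen $m/2$-strongly convex in that norm.

**Remark 3.4.** The order of the trace bound is best possible. Suppose a function $\varepsilon$-close to $h$ has a $C^2$ conjugate with trace bound $V'$. Then for all $y$ and $s>0$,

$$\sqrt s\,w(S(y,\varepsilon))-\varepsilon\le\mathbb EH(y+\sqrt s\,\Sigma^{1/2}\zeta)-H(y)\le sV'/2+2\varepsilon.$$

The first inequality follows from (3.2) and the second from the heat equation. Optimizing over $s$ gives $w(\varepsilon)^2\le6V'\varepsilon$.

*Proof of Theorem 3.3.* Put $s=\varepsilon^2/(4w^2)$ and $P_sH(y)=\mathbb EH(y+\sqrt s\zeta)$. We first prove that

$$0\le P_sH-H\le8\varepsilon.\tag{3.4}$$

Fix $y$ and let $\psi(v)=\max_{x\in S(y,\varepsilon)}\langle v,x-x_y\rangle\ge0$. By (3.1) and (3.2), $\psi(v)\le\varepsilon$ implies $F_y(v)\le\varepsilon$. Since $\mathbb E\psi(\sqrt s\zeta)\le\varepsilon/2$, we have $F_y(\sqrt s\zeta)\le\varepsilon$ with probability at least $1/2$.

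Take $h_1$ from Lemma 3.2 with $R=r$, and set

$$\Phi(v)=h_1^*(y+v)-H(y)-\langle x_y,v\rangle.$$

Then $0\le F_y\le\Phi\le F_y+\varepsilon/2$. By (F1) and (F2), $\sqrt\Phi$ is $r/\sqrt\varepsilon$-Lipschitz. So $\sqrt{\Phi(\sqrt s\zeta)}$ has a median at most $\sqrt{3\varepsilon/2}$, and by (F3) its variance is at most $sr^2/\varepsilon\le\pi\varepsilon/2$. Consequently

$$P_sH(y)-H(y)=\mathbb EF_y(\sqrt s\zeta)\le\Big(\sqrt{3\varepsilon/2}+\sqrt{\pi\varepsilon/2}\Big)^2+\pi\varepsilon/2\le8\varepsilon.$$

Next let $h_2=(h_0+h_1)/2$, with $h_0=h$ if no $h_0$ is given. This function is $\varepsilon$-close to $h$. It is $1/\Lambda$-strongly convex in $|\cdot|$, and $m/2$-strongly convex in $\|\cdot\|$ when $h_0$ is given. Define

$$H_2=h_2^*,\qquad\tilde H=P_sH_2,\qquad\tilde h=\tilde H^*.$$

By (3.4), $H-\varepsilon\le\tilde H\le H+9\varepsilon$. Averaging translates preserves smoothness in every norm. Hence (F1) gives both the bound $\Lambda$ and the strong convexity of $\tilde h$.

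For the trace, Gaussian integration by parts and convexity of $H_2$ give

$$s\operatorname{tr}\nabla^2\tilde H(y)=\mathbb E\big\langle\sqrt s\zeta,\nabla H_2(y+\sqrt s\zeta)\big\rangle\le\frac{P_{2s}H_2(y)-P_sH_2(y)}{\sqrt2-1}.$$

The numerator equals $P_s(P_sH_2-H_2)(y)$, which is at most $10\varepsilon$ by (3.4). Thus the trace is at most $25\varepsilon/s=V$. □

From now on $\tilde f=\varphi+\tilde h$, and $\tilde D$ is the divergence of $\tilde h$. We record that

$$|D-\tilde D|\le18\varepsilon,\qquad f-f^*\le\tilde f-\inf\tilde f+18\varepsilon,\qquad\gamma:=\tilde f(x^*)-\inf\tilde f\le18\varepsilon.\tag{3.5}$$

### 3.3. SDE-based Dynamics

A continuous-time method chooses $X_t\in\mathcal X$ from its past observations and its own randomness. It observes

$$\mathrm dO_t=\nabla\varphi(X_t)\,\mathrm dt+\sigma(X_t,t)\,\mathrm dB_t.$$

We call $(\varphi,\sigma)$ *admissible* if the following hold:

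- $\varphi:\mathbb R^d\to\mathbb R$ is convex with a locally Lipschitz gradient;
- $\sigma$ is measurable, is locally Lipschitz in $x$ uniformly in $t$, and satisfies $\sigma\sigma^\top\preceq\Sigma$.

For $t_0>0$ let $A_t=(t+t_0)^2$. We run (1.2) with $\beta_t=\log A_t$ and the regularized mirror map:

$$Z_t=\nabla\tilde H(Y_t),\qquad\mathrm dX_t=\frac{\dot A_t}{A_t}(Z_t-X_t)\,\mathrm dt,\qquad\mathrm dY_t=-\frac{\dot A_t}{A_t}(Y_t\,\mathrm dt+\mathrm dO_t).\tag{3.6}$$

The initial value $Y_0$ is fixed, and $X_0=Z_0$.

## 4. Convergence Analysis and Optimality of the Continuous-time Dynamics

**Theorem 4.1.** Let $(\varphi,\sigma)$ be admissible, $w(\varepsilon)<\infty$, $T>0$ and $\delta\in(0,1)$. Then (3.6) has a global solution, and with probability at least $1-\delta$,

$$f(X_T)-f^*\le54\varepsilon+\frac{2t_0^2E_0}{T^2}+\frac{400w(\varepsilon)^2+32r(\varepsilon)^2\ell}{\varepsilon T},$$

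where $E_0=\tilde f(X_0)-\inf\tilde f+\tilde D(x^*,Y_0)$.

The lower bound holds for each ball separately. It covers both observation for time $T$ with $\sigma=\Sigma^{1/2}$ and $T$ gradient queries with independent $N(0,\Sigma)$ noise.

**Theorem 4.2.** Fix $y$, $\varepsilon>0$ and $\delta\le1/16$, and put

$$\mathcal V=\{v:\ H(y+v)+H(y-v)-2H(y)\le8\varepsilon\}.$$

There is a bounded set $\mathcal V_0\subseteq96\mathcal V$ with the following property. Suppose a method with budget $T$ returns an $\varepsilon$-optimal point with probability at least $1-\delta$ for each $\varphi(x)=-\langle y+v,x\rangle$, $v\in\mathcal V_0$. Then

$$T\ge c\,\mathcal T(S(y,\varepsilon);\varepsilon,\delta).$$

Let $T^*(\varepsilon,\delta)$ be the infimum of the times in which some method returns an $\varepsilon$-optimal point with probability at least $1-\delta$ for every admissible pair.

**Corollary 4.3.** For every $h$ as in Section 3.1, every $\Sigma\succ0$, $\varepsilon>0$ and $\delta\le1/16$,

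$$c\,\mathcal T(\varepsilon,\delta)\le T^*(\varepsilon,\delta)\le C\,\mathcal T(\varepsilon,\delta).$$

In particular, $T^*$ is finite exactly when $w(\varepsilon)$ is finite.

The upper bounds in both continuous and discrete time rest on the following lemma.

**Lemma 4.4.** Let $\mathcal E_t\ge0$ be a continuous semimartingale with deterministic $\mathcal E_0$. Suppose that

$$\mathrm d\mathcal E\le\mathrm dR+\mathrm dW,\qquad\mathrm d\langle W\rangle\le2\mathcal E\,\mathrm dU,$$

where $W$ is a continuous local martingale, and $R,U$ are deterministic, continuous, nondecreasing and zero at time $0$. Then for every $b>0$,

$$\mathbb E\exp\Big(\frac{\mathcal E_T}{b+U_T}\Big)\le\exp\Big(\frac{\mathcal E_0+R_T}{b}\Big).$$

*Proof.* Put $\lambda_t=1/(b+U_t)$. Then

$$\mathrm d(\lambda\mathcal E-R/b)\le\lambda\,\mathrm dW-\lambda^2\mathcal E\,\mathrm dU\le\lambda\,\mathrm dW-\tfrac12\lambda^2\,\mathrm d\langle W\rangle.$$

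So $\exp(\lambda_t\mathcal E_t-R_t/b)$ is at most $e^{\mathcal E_0/b}$ times a stochastic exponential. The latter is a nonnegative supermartingale starting at $1$. □

*Proof of Theorem 4.1.* A solution exists up to a possible explosion time. Define $\eta_t$ by

$$A_t\eta_t=A_0\tilde h(Z_0)+\int_0^t\tilde h(Z_s)\,\mathrm dA_s.$$

The point $X_t$ is the corresponding average of the $Z_s$. Jensen's inequality gives $\tilde h(X_t)\le\eta_t$, and in particular $X_t\in\mathcal X$. Set

$$\mathcal E_t=A_t\big(\varphi(X_t)+\eta_t-\inf\tilde f+\tilde D(x^*,Y_t)\big)\ge A_t\tilde D(x^*,Y_t).$$

We have $\nabla_y\tilde D(x^*,Y_t)=Z_t-x^*$ and $\tilde D(x^*,Y_t)=\tilde h(x^*)-\tilde h(Z_t)+\langle Y_t,Z_t-x^*\rangle$. Itô's formula therefore gives

$$\begin{aligned}\mathrm d\mathcal E_t={}&\dot A_t\big(\gamma+\varphi(X_t)+\langle\nabla\varphi(X_t),x^*-X_t\rangle-\varphi(x^*)\big)\mathrm dt\\&+\frac{\dot A_t^2}{2A_t}\operatorname{tr}\big(\sigma^\top\nabla^2\tilde H(Y_t)\sigma\big)\mathrm dt-\dot A_t\langle Z_t-x^*,\sigma\,\mathrm dB_t\rangle.\end{aligned}$$

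Here $\dot A_t^2/A_t=4$. By convexity of $\varphi$ and (3.3), the drift is at most $\gamma\dot A_t+2V$. By (F2), $|Z_t-x^*|^2\le2\Lambda\mathcal E_t/A_t$. So the hypotheses of Lemma 4.4 hold with $R_t=\gamma(A_t-A_0)+2Vt$ and $U_t=4\Lambda t$.

The supermartingale in the proof of that lemma shows that $\mathcal E_t$ is almost surely bounded before $T$ and the explosion time. Then $Z_t$, $X_t$ and $\nabla\varphi(X_t)$ are bounded too, so $Y_t$ cannot explode.

Take $b=U_T$ in the lemma and apply Markov's inequality. With probability at least $1-\delta$,

$$\mathcal E_T\le2\mathcal E_0+2R_T+2U_T\ell.$$

Divide by $A_T\ge T^2$ and use (3.5). □

*Proof of Theorem 4.2.* Write $S=S(y,\varepsilon)$ and $F(v)=H(y+v)+H(y-v)-2H(y)$. The function $F$ is finite, even, convex and nonnegative, with $F(0)=0$. Let $\nu$ be the gauge of $\mathcal V$, which is a seminorm.

For $x,x'\in S$, the definition of $H$ gives $F(v)\ge\langle v,x-x'\rangle-2\varepsilon$. By homogeneity,

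$$\max_{x,x'\in S}\langle v,x-x'\rangle\le10\varepsilon\,\nu(v).\tag{4.1}$$

On instance $v$, the error of an output $x$ is $D(x,y+v)$, and the observations do not depend on the query points. For all $x,p,e$,

$$D(x,p+e)+D(x,p-e)\ge H(p+e)+H(p-e)-2H(p).\tag{4.2}$$

*The diameter term.* Choose $v_0$ parallel to a diameter of $S$, with $\nu(v_0)=1$. Then $F(v_0)=8\varepsilon$, and $|v_0|\le10\varepsilon/r(S)$ by (4.1). We will include $\pm v_0$ in $\mathcal V_0$.

By (4.2), no output is $\varepsilon$-optimal for both $v_0$ and $-v_0$. The method thus distinguishes them with both error probabilities at most $\delta$. The Kullback–Leibler divergence between the two observation laws is $2T|v_0|^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-2T|v_0|^2}$. Since $\delta\le1/16$,

$$T\ge\frac{r(S)^2\ell}{400\varepsilon^2}.$$

*The width term.* Since $\nu$ is a nonzero seminorm, there is an $s>0$ such that $v=\sqrt s\zeta$ satisfies $\mathbb P(\nu(v)\le1)=1/2$.

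Let $b$ be the Lipschitz constant of $\zeta\mapsto\nu(\sqrt s\zeta)$. This seminorm dominates $|\langle a,\zeta\rangle|$ for some $a$ with $|a|=b$. So $\mathbb P(b|\zeta_1|\le1)\ge1/2$, which forces $b\le3/2$. By (F3), $\mathbb E\nu(v)\le5/2$.

This bound has two consequences. First, (4.1) gives

$$\sqrt s\,w(S)\le12.5\,\varepsilon.\tag{4.3}$$

Second, by Markov's inequality there is a bounded set $\mathcal V_0\subseteq96\mathcal V$ that contains $\pm v_0$ and has $\mathbb P(v\notin\mathcal V_0)\le1/32$. When $v$ is drawn from this Gaussian prior, the method fails with probability at most $3/32$.

Write $v=\bar v+e$, where $\bar v$ is the posterior mean. The residual $e$ is a centered Gaussian, independent of the data and of the method's randomness. Moreover, $\bar v$ has the law of $\alpha v$, where $\alpha^2=sT/(1+sT)$.

Replacing $e$ by $-e$ preserves the joint law. So with probability at least $1-3/16$, the output is $\varepsilon$-optimal for both $\bar v+e$ and $\bar v-e$. On that event, (4.2) gives

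$$H(y+\bar v+e)+H(y+\bar v-e)-2H(y+\bar v)\le2\varepsilon.$$

This inequality involves only $(\bar v,e)$, whose law is symmetric. With probability at least $5/8$ it therefore holds for both $(\bar v,e)$ and $(-\bar v,-e)$. Adding the two inequalities and using $F(\bar v-e)\ge0$ gives

$$F(v)\le2F(\bar v)+4\varepsilon.$$

If also $\nu(\bar v)\le1/4$, then $F(\bar v)\le2\varepsilon$ by convexity, and hence $\nu(v)\le1$. Thus

$$\tfrac12\ge\tfrac58-\mathbb P\big(\nu(\bar v)>\tfrac14\big)\ge\tfrac58-10\alpha.$$

It follows that $sT\ge\alpha^2\ge80^{-2}$. With (4.3), this gives $T\ge10^{-6}w(S)^2/\varepsilon^2$. □

*Proof of Corollary 4.3.* For the lower bound, take the supremum over $y$ in Theorem 4.2, separately for the two terms.

For the upper bound, construct $\tilde h$ at level $\varepsilon/60$ and set $Y_0=0$. We need a finite bound on $E_0$, however large. Hold the query at $X_0$ for time $T_1=\mathcal T(\varepsilon,\delta)$. By Chebyshev's inequality, with probability at least $1-\delta/2$,

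$$|\nabla\varphi(X_0)|\le b:=|O_{T_1}-O_0|/T_1+\sqrt{2d/(\delta T_1)}.$$

On this event, convexity gives

$$0\le f(X_0)-f^*\le h(X_0)-h(x^*)+b|x^*-X_0|.$$

Since $h$ is superlinear, this bounds $|x^*|$, $h(x^*)$ and $f(X_0)-f^*$ by known quantities. It therefore bounds $E_0$.

Now run (3.6) for time $T=C\mathcal T(\varepsilon,\delta)$, with $t_0$ so small that $2t_0^2E_0/T^2\le\varepsilon/20$. Theorem 4.1, with failure probability $\delta/2$, gives error at most $\varepsilon$. □

## 5. New Discrete-time Algorithms

A query at $p_k\in\mathcal X$ now returns $G_k=g(p_k)+\xi_k$, where $g$ is a subgradient selection of $\varphi$. We assume that $f$ attains its minimum and that the following hold for some norm $\|\cdot\|$.

**(A1)** There are $L,M\ge0$ such that, for all $x,x'\in\mathcal X$,

$$0\le\varphi(x')-\varphi(x)-\langle g(x),x'-x\rangle\le\tfrac L2\|x'-x\|^2+M\|x'-x\|.$$

**(A2)** Conditionally on the past, $\xi_k$ is centered, and for all $v$ and $t\ge0$,

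$$\mathbb P\big(|\langle v,\xi_k\rangle|>t|\Sigma^{1/2}v|\big)\le2e^{-t^2/2}.$$

**(A3)** Some function $h_0$ that is $\varepsilon$-close to $h$ is $m$-strongly convex in $\|\cdot\|$, with $m>0$.

Assumption (A3) holds if $h$ is itself strongly convex. For an inner product norm it is automatic when $w(\varepsilon)<\infty$. Indeed, Lemma 3.2 gives $m=\varepsilon/(2R^2)$, where $R$ is the supremum of the $\|\cdot\|$-diameters of the balls $S(y,\varepsilon)$.

For $\lambda\in(0,1]$, replacing $h_0$ by $(1-\lambda)h+\lambda h_0$ shows that (A3) also holds with $(\lambda\varepsilon,\lambda m)$.

### 5.1. A Single-loop Discretization

Let $N=2n$ and $\theta=\min\{1/3,\sqrt{m/(64L)}\}$. Define

$$b_k=\begin{cases}(1+\theta)^k,&0\le k\le n,\\ b_n\big(1+\theta(k-n)\big),&n<k\le N,\end{cases}\qquad A_k=\cosh^2(\log b_k).$$

Put $\bar A_k=A_k-1$ and $a_k=A_k-A_{k-1}$.

**Algorithm 1** ASMD with a Regularized Mirror Map

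1. **Input:** $y_0$, $N$, and the function $\tilde H$ of Theorem 3.3. Set $x_0=z_0=\nabla\tilde H(y_0)$.
2. **for** $k=1$ to $N$ **do**
3. &emsp; $p_k=(\bar A_{k-1}x_{k-1}+a_kz_{k-1})/\bar A_k$. Query $G_k$ at $p_k$.
4. &emsp; $y_k=(A_{k-1}y_{k-1}-a_kG_k)/A_k$ and $z_k=\nabla\tilde H(y_k)$.
5. &emsp; $x_k=(\bar A_{k-1}x_{k-1}+a_kz_k)/\bar A_k$.
6. **end for**

**Theorem 5.1.** Assume (A1)–(A3), $w(\varepsilon)<\infty$, $\delta\le1/2$ and $D(x^*,y_0)\le\Delta$. Run Algorithm 1 with $(c\varepsilon,cm)$ in place of $(\varepsilon,m)$, and with

$$N\ge C\left[\mathcal T(\varepsilon,\delta)+\Big(1+\sqrt{\frac Lm}\Big)\log\Big(2+\frac\Delta\varepsilon\Big)+\frac{M^2}{m\varepsilon}\right].\tag{5.1}$$

Then $f(x_N)-f^*+D(x^*,y_N)\le\varepsilon$ with probability at least $1-\delta$.

**Remark 5.2.** For $\delta\le1/16$, Theorem 4.2 shows that the first term of (5.1) is necessary for every $h$ and $\Sigma$, even when $L=M=0$. This holds once $\Delta$ is large enough to admit the bounded families of instances in that theorem.

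If $h$ is $\mu$-strongly convex, the second term is the accelerated linear rate. If $h$ is the indicator of a compact convex set of Euclidean diameter $R$, we may take $y_0=0$ and $\Delta=0$. The last two terms then become the classical $1+\sqrt{LR^2/\varepsilon}+M^2R^2/\varepsilon^2$.

The proof uses the following result of van Handel (2025, Theorem 1.1). There is a universal constant $\kappa_0$ such that, if $\xi$ satisfies (A2) with $\Sigma=I$, then

$$\mathbb E\Psi(\xi)\le\mathbb E\Psi(\kappa_0\zeta)\quad\text{for every convex }\Psi:\mathbb R^d\to\mathbb R.\tag{5.2}$$

*Proof of Theorem 5.1.* By the scaling properties of $\mathcal T$ and (A3), it suffices to run the algorithm with $(\varepsilon,m)$ and prove an error bound of $C\varepsilon$.

*Step 1: the weights.* Let $d_k=\log(b_k/b_{k-1})$. Since $b_k-b_{k-1}\le\theta\min\{b_{k-1},b_n\}$, we have $d_k\le\theta$ and $d_kb_k\le\frac43\theta b_n$. Also $A_k\le\frac{16}9A_{k-1}$. The derivative $2\sinh t\cosh t$ of $\cosh^2t$ is increasing, so

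$$a_k^2\le4d_k^2\bar A_kA_k\le8d_k^2\bar A_kA_{k-1}.\tag{5.3}$$

Set $q_k=a_k^2/A_{k-1}$ and $Q_k=\sum_{j\le k}q_j$. As $\bar A_k\le b_k^2/4$, we get $q_k\le2(d_kb_k)^2\le4\theta^2b_n^2$. Moreover $A_N\ge b_n^2(1+\theta n)^2/4$. Together with the choice of $\theta$ and (5.1), these bounds give

$$\frac{La_k^2}{2\bar A_k}\le\frac{mA_{k-1}}{16},\qquad\frac{Q_N}{A_N}\le\frac{32}n,\qquad A_N\ge2+\frac\Delta\varepsilon.\tag{5.4}$$

*Step 2: one iteration.* Define the Lyapunov function

$$\mathcal E_k=\bar A_k\big(\tilde f(x_k)-\inf\tilde f\big)+A_k\tilde D(x^*,y_k),$$

and let $\omega=\|z_k-z_{k-1}\|$. We have $x_k-p_k=a_k(z_k-z_{k-1})/\bar A_k$. Thus (A1) and convexity of $\tilde h$ give

$$\bar A_k\tilde f(x_k)\le\bar A_{k-1}\tilde f(x_{k-1})+a_k\big[\varphi(x^*)+\langle g(p_k),z_k-x^*\rangle+\tilde h(z_k)\big]+\frac{La_k^2\omega^2}{2\bar A_k}+Ma_k\omega.$$

Since $y_k\in\partial\tilde h(z_k)$, the dual update gives the identity

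$$A_k\tilde D(x^*,y_k)=A_{k-1}\big[\tilde D(x^*,y_{k-1})-\tilde D(z_k,y_{k-1})\big]+a_k\big[\tilde h(x^*)-\tilde h(z_k)+\langle G_k,x^*-z_k\rangle\big].$$

Add the two relations and use (5.4):

$$\mathcal E_k\le\mathcal E_{k-1}+\gamma a_k+a_k\langle\xi_k,x^*-z_k\rangle-A_{k-1}\tilde D(z_k,y_{k-1})+\frac{mA_{k-1}\omega^2}{16}+Ma_k\omega.$$

Strong convexity gives $\tilde D(z_k,y_{k-1})\ge m\omega^2/4$. Half of the negative term, together with the last two terms, is therefore at most $4M^2q_k/m$.

For the other half, put $\tau_k=a_k/A_{k-1}$. The Fenchel–Young inequality gives, for all $z$ and $y$,

$$2\tau_k\langle\xi,x^*-z\rangle-\tilde D(z,y)\le\tilde D(x^*,y-2\tau_k\xi)-\tilde D(x^*,y).$$

Hence

$$\mathcal E_k\le\Phi_k(\xi_k)+\gamma a_k+4M^2q_k/m,\tag{5.5}$$

where

$$\Phi_k(\xi)=\mathcal E_{k-1}+\tfrac12A_{k-1}\big[\tilde D(x^*,y_{k-1}-2\tau_k\xi)-\tilde D(x^*,y_{k-1})\big].$$

The function $\Phi_k$ is determined by the past. It is convex and nonnegative, and $\Phi_k(0)=\mathcal E_{k-1}$. Its Hessian is $2q_k\nabla^2\tilde H(y_{k-1}-2\tau_k\xi)$.

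*Step 3: comparison with a diffusion.* Condition on the past. By Itô's formula, (3.3) and (F2), the process $\Phi_k(\kappa_0B_t)$ satisfies the hypotheses of Lemma 4.4 with $R_t=\kappa_0^2q_kVt$ and $U_t=2\kappa_0^2q_k\Lambda t$. The exponential of a convex function is convex, so (5.2) gives, for every $b>0$,

$$\mathbb E_{k-1}\exp\Big(\frac{\Phi_k(\xi_k)}{b+2\kappa_0^2q_k\Lambda}\Big)\le\exp\Big(\frac{\mathcal E_{k-1}+\kappa_0^2q_kV}{b}\Big).$$

Apply this at step $k$ with $b=2\kappa_0^2\Lambda(Q_N+Q_{k-1})$, combine it with (5.5), and iterate:

$$\mathbb E\exp\Big(\frac{\mathcal E_N}{4\kappa_0^2\Lambda Q_N}\Big)\le\exp\Big(\frac{\mathcal E_0+\gamma\bar A_N+(\kappa_0^2V+4M^2/m)Q_N}{2\kappa_0^2\Lambda Q_N}\Big).$$

We have $\mathcal E_0\le\Delta+18\varepsilon$. By Markov's inequality, (5.4) and (5.1), with probability at least $1-\delta$,

$$\frac{\mathcal E_N}{A_N}\le C\varepsilon+\frac{C(V+\Lambda\ell+M^2/m)}{n}\le C\varepsilon.$$

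Finally $\bar A_N\ge A_N/2$, and (3.5) converts this into the claimed bound. □

For the expected error, three moments give the same noise term at an additive cost that does not depend on $\varepsilon$.

**Proposition 5.3.** In Theorem 5.1, replace (A2) by the conditional bounds $\mathbb E\xi_k=0$, $\mathbb E\xi_k\xi_k^\top\preceq\Sigma$ and $\mathbb E|\Sigma^{-1/2}\xi_k|^3\le\kappa_3$. In (5.1), replace $\mathcal T(\varepsilon,\delta)$ by $w(\varepsilon)^2/\varepsilon^2+\kappa_3^2\log^2(2+\kappa_3)$. Then $\mathbb Ef(x_N)-f^*\le\varepsilon$.

*Proof.* Again it suffices to prove a bound of $C\varepsilon$. We have $\nabla^2\tilde H=P_s\nabla^2H_2$, where $0\preceq\nabla^2H_2\preceq\Lambda I$ almost everywhere. Differentiating the Gaussian kernel shows that $\nabla^2\tilde H$ is Lipschitz in operator norm, with constant $\Lambda/\sqrt s\le Cw^3/\varepsilon^2$. Taylor's formula gives

$$\mathbb E_{k-1}\Phi_k(\xi_k)\le\mathcal E_{k-1}+q_kV+Cq_k\tau_k\kappa_3w^3/\varepsilon^2.$$

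By (5.3), $\tau_k\le4d_k$. Summing a geometric series for $k\le n$, and using $\sum_{k>n}d_k=\log(1+\theta n)$, we get

$$\frac1{A_N}\sum_kq_k\tau_k\le\frac{C\log(2+n)}{n^2}.$$

Now sum (5.5) in expectation. Since $n\ge w^2/\varepsilon^2$, the new term contributes at most $C\varepsilon\kappa_3\log(2+n)/\sqrt n\le C\varepsilon$. The other terms are bounded as before. □

### 5.2. Adaptation to the Solution

Theorem 5.1 also produces a Bregman ball that contains $x^*$. Restarting inside that ball avoids paying for the rest of the domain.

One conversion is needed. Let $K\subseteq\mathcal X$ be compact and convex, and let $D_K$ be the divergence of $h+\iota_K$. For every $y^+$ and $\eta>0$ there is a $y$ such that

$$D(x,y)\le D_K(x,y^+)+\eta\qquad\text{for all }x\in K.\tag{5.6}$$

Indeed, the minimax theorem gives

$$\min_{x\in K}\{h(x)-\langle y^+,x\rangle\}=\sup_y\min_{x\in K}\{\langle y-y^+,x\rangle-H(y)\},$$

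and any $y$ within $\eta$ of the supremum satisfies (5.6).

**Algorithm 2** Localized ASMD

1. **Input:** $y$ and $\Delta\ge\varepsilon$ with $D(x^*,y)\le\Delta$. Set $I=\lceil\log_2(\Delta/\varepsilon)\rceil$.
2. **for** $i=I$ down to $0$ **do**
3. &emsp; Set $\rho_i=2^i\varepsilon$, $\delta_i=2^{-i-1}\delta$ and $K=S(y,\rho_i)$.
4. &emsp; Run Algorithm 1 for $h+\iota_K$ from $y$, as in Theorem 5.1, with accuracy $\rho_i/4$, failure probability $\delta_i$ and initial bound $\rho_i$. Call the output $(x,y^+)$.
5. &emsp; Choose the new $y$ by (5.6), with $\eta=\rho_i/4$.
6. **end for**, and return $x$.

**Theorem 5.4.** Assume (A1)–(A3) and $\delta\le1/2$. With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal point after at most

$$C\sum_{i=0}^I\ \sup_{y:\,x^*\in S(y,\rho_i)}\mathcal T\big(S(y,\rho_i);\rho_i,\delta_i\big)+C\Big(1+\sqrt{\frac Lm}\Big)(I+1)+\frac{CM^2}{m\varepsilon}$$

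queries. This does not require $w(\varepsilon)<\infty$.

*Proof.* Suppose $D(x^*,y)\le\rho_i$ at the start of stage $i$. Then $x^*$ minimizes $f+\iota_K$. Since $x_y\in K$, we also have $D_K(x^*,y)=D(x^*,y)\le\rho_i$.

All Bregman balls of $h+\iota_K$ lie in $K$, and this function satisfies (A3) at level $\rho_i/4$ with modulus $m/4$. By Theorem 5.1, the stage uses at most

$$C\big[\mathcal T(K;\rho_i,\delta_i)+1+\sqrt{L/m}+M^2/(m\rho_i)\big]$$

queries. With conditional probability at least $1-\delta_i$, it gives $f(x)-f^*+D_K(x^*,y^+)\le\rho_i/4$. By (5.6), the new $y$ then satisfies $D(x^*,y)\le\rho_i/2$. Induction and a union bound finish the proof. □

**Corollary 5.5.** Let $h=\frac\mu2|\cdot|^2+\iota_{\mathcal X}$ for a closed convex set $\mathcal X$. Assume (A1) in the Euclidean norm with $M=0$, assume (A2), and let $\delta\le1/16$. For $u\in\mathcal X$ put

$$K_u=\{x\in\mathcal X:\ |x-u|^2\le2\varepsilon/\mu\},$$

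and let $\mathcal C_u$ be the class of instances with $|x^*-u|\le384\sqrt{\varepsilon/\mu}$. For every $u$:

(a) On each instance in $\mathcal C_u$, and without knowing $u$, Algorithm 2 returns an $\varepsilon$-optimal point with probability at least $1-\delta$ within

$$C\,\mathcal T(K_u;\varepsilon,\delta)+C\big(1+\sqrt{L/\mu}\big)\log(2+\Delta/\varepsilon)$$

queries.

(b) Every method with this accuracy and confidence on $\mathcal C_u$ needs a budget of at least $c\,\mathcal T(K_u;\varepsilon,\delta)$, even if it knows $u$.

*Proof.* (a) A ball $S(y,\rho_i)$ has Euclidean diameter at most $2\sqrt{2\rho_i/\mu}$. If it contains $x^*$, then by convexity of $\mathcal X$ it lies in $u+C2^{i/2}(K_u-u)$. The $i$-th summand in Theorem 5.4 is therefore at most $C(i+2)2^{-i}\mathcal T(K_u;\varepsilon,\delta)$. These bounds are summable.

(b) Apply Theorem 4.2 with $y=\mu u$, for which $x_y=u$ and $S(y,\varepsilon)=K_u$. It remains to check that its instances lie in $\mathcal C_u$. Here

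$$F_y(v)=\max_{x\in\mathcal X}\big\{\langle v,x-u\rangle-\tfrac\mu2|x-u|^2\big\}.$$

For $\lambda\ge1$, contracting $x$ towards $u$ shows that $F_y(\lambda v)\le\lambda^2F_y(v)$. On $\mathcal V$ we have $F_y(v)\le F_y(v)+F_y(-v)\le8\varepsilon$. For $v\in96\mathcal V$, strong concavity of the objective above thus gives

$$\tfrac\mu2|x_{y+v}-u|^2\le F_y(v)\le8\cdot96^2\varepsilon,$$

which is the required bound. □

## 6. Examples

We evaluate the bounds in four cases, with $\delta\le1/16$ and $d\ge2$. Except in the first case, $\Sigma=\sigma^2I$ for a scalar $\sigma>0$.

**Squared Euclidean norm.** For $h=\frac\mu2|\cdot|^2$ on $\mathbb R^d$, the Bregman balls are Euclidean balls of radius $\sqrt{2\varepsilon/\mu}$. This recovers the familiar rate

$$\mathcal T\asymp\frac{\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\,\ell}{\mu\varepsilon}.$$

**Negative entropy.** Let $h(x)=\mu\sum_ix_i\log x_i$ on the simplex, and let $\varepsilon\le\mu$. Then $\operatorname{tr}\nabla^2H\le1/\mu$, so Remark 3.4 gives $w(\varepsilon)^2\le6\sigma^2\varepsilon/\mu$. Balls centered near $(\frac12,\frac12,0,\dots,0)$ have $r^2\ge c\sigma^2\varepsilon/\mu$. Hence

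$$\mathcal T\asymp\frac{\sigma^2\ell}{\mu\varepsilon}.$$

The dimension-free noise term of the SDE therefore survives accelerated discretization. The analysis in the $\ell_1$ norm pays $\mathbb E\|\xi\|_\infty^2\asymp\sigma^2\log d$ for Gaussian noise.

**A norm penalty.** Let $h(x)=\lambda|x|$ on the unit ball, and let $\varepsilon\le\lambda$. Then $H(y)=(|y|-\lambda)_+$. By symmetry take $y=te_1$ with $t\ge0$, and write $x=(x_1,x_\perp)$. We have

$$D(x,y)\ge\lambda(|x|-|x_1|)\ge\lambda|x_\perp|^2/2.$$

So every ball lies in a cylinder of length $2$ and radius $\sqrt{2\varepsilon/\lambda}$. For $t=\lambda$, the ball contains the segment $[0,e_1]$ and the disk $\{x_1=\frac12,\ |x_\perp|^2\le\varepsilon/(2\lambda)\}$. Thus

$$\mathcal T\asymp\sigma^2\Big(\frac{\ell}{\varepsilon^2}+\frac d{\lambda\varepsilon}\Big).$$

The earlier bounds miss this rate. The trace bound for (1.2) is infinite, because $H$ has a kink. The width of the whole domain gives $d\sigma^2/\varepsilon^2$.

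A different norm does not help either. The function $h$ is affine on $[0,e]$ for every Euclidean unit vector $e$, so (A3) forces $m\|e\|^2\le16\varepsilon$. For Gaussian noise, the usual noise term then satisfies

$$\frac{\mathbb E\|\xi\|_*^2}{m\varepsilon}\ge\frac{d\sigma^2}{16\varepsilon^2}$$

in every norm. At constant confidence, $\mathcal T$ is smaller by a factor of order $\min\{d,\lambda/\varepsilon\}$. The reason is that each Bregman ball is thin, while a single norm must accommodate all of their orientations.

**Structured solutions.** In Corollary 5.5, let $\mathfrak d$ be the statistical dimension (Amelunxen et al., 2014) of the tangent cone of $\mathcal X$ at $x^*$. Since $K_{x^*}-x^*$ lies in this cone, $w(K_{x^*})^2\le2\sigma^2\varepsilon\mathfrak d/\mu$. Algorithm 2 therefore uses

$$O\left(\frac{\sigma^2(\mathfrak d+\ell)}{\mu\varepsilon}+\Big(1+\sqrt{\frac L\mu}\Big)\log\Big(2+\frac\Delta\varepsilon\Big)\right)$$

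queries with probability at least $1-\delta$. For a $k$-sparse point on the boundary of an $\ell_1$ ball, $\mathfrak d=O(k\log(ed/k))$ (Chandrasekaran et al., 2012). The method does not need to know $k$, and the condition number does not multiply the noise term.

## 7. Conclusions

Under Gaussian gradient noise with a known covariance bound, the cost of optimization relative to $h$ is set by the widths and diameters of its Bregman balls. The trace term in the ASMD dynamics has the minimax order once the mirror map is regularized at the scale of the target accuracy. Under sub-Gaussian noise, the same term is attained by an accelerated discretization, and it can be localized at the solution. We leave open the optimal deterministic term for each individual $h$, adaptation to an unknown $\Sigma$, and efficient evaluation of the regularized mirror map.

## References

Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. *COLT*, 2014.

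Agarwal, A., Bartlett, P. L., Ravikumar, P., and Wainwright, M. J. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 2012.

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.

Bartl, D. and Mendelson, S. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.

Chandrasekaran, V., Recht, B., Parrilo, P. A., and Willsky, A. S. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 2012.

Chatterjee, S. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.

Cheng, C., Levy, D., and Duchi, J. C. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455, 2019.

d'Aspremont, A., Guzmán, C., and Lezane, C. Optimal algorithms for stochastic complementary composite minimization. *SIAM Journal on Optimization*, 2024.

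Duchi, J. C. and Ruan, F. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 2021.

Ghadimi, S. and Lan, G. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, I and II. *SIAM Journal on Optimization*, 2012 and 2013.

Jiang, L. and Pananjady, A. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

Krichene, W. and Bartlett, P. L. Acceleration and averaging in stochastic mirror descent dynamics. arXiv:1707.06219, 2017.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 1986.

Liu, Z., Nguyen, T. D., Nguyen, T. H., Ene, A., and Nguyen, H. L. High probability convergence of stochastic gradient methods. *ICML*, 2023.

Marsden, A., O'Carroll, L., Sidford, A., and Zhang, C. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

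Mertikopoulos, P. and Staudigl, M. On the convergence of gradient-like flows with noisy gradient input. *SIAM Journal on Optimization*, 2018.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

Raginsky, M. and Bouvrie, J. Continuous-time stochastic mirror descent on a network: Variance reduction, consensus, convergence. *CDC*, 2012.

Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. *NeurIPS*, 2011.

Stich, S. U. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

Tseng, P. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

van Handel, R. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

Xu, P., Wang, T., and Gu, Q. Continuous and discrete-time accelerated stochastic mirror descent for strongly convex functions. *ICML*, 2018.

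Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260, 2026.
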